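# On the Implicit Bias of Adaptive Sharpness-Aware Minimization: Scale Invariance Rules Out a Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Sharpness-Aware Minimization (ASAM) replaces the Euclidean ball of SAM by a neighborhood that rescales with the weights. It is meant to minimize a scale-invariant sharpness, but whether it does so has remained open. We show that it does not, and that no other smooth scale-invariant neighborhood repairs this. We derive the limiting flow along a manifold of interpolating minima at batch size one, and we characterize the neighborhoods whose flow decreases some regularizer on every model. No scale-invariant neighborhood qualifies: each admits a model with an attracting cycle of minima. On locally identifiable ReLU networks of any depth, the same defect pushes ASAM along the rescaling symmetry. Under an explicit sign condition, ASAM with a small radius reaches minima with $\lambda_{\max}=\Omega(1/\eta)$, where $\lambda_{\max}$ is the top Hessian eigenvalue and $\eta$ is the learning rate. Finally, one extra term in the update, requiring no extra gradient, turns the flow into the gradient flow of adaptive sharpness.

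## 1 Introduction

Flatness is a common explanation for the generalization of overparameterized networks, and SAM (Foret et al. 2021) turns it into a training rule. However, rescaling a ReLU unit changes the Hessian without changing the predictor (Dinh et al. 2017). ASAM (Kwon et al. 2021) responds by perturbing each weight in proportion to its size. The resulting *adaptive sharpness* is invariant under rescaling.

Existing theory follows three lines. The first identifies what SAM minimizes along a manifold of minima: the top Hessian eigenvalue at full batch and the Hessian trace at batch size one (Wen, Ma, and Li 2023; Bartlett, Long, and Bousquet 2023). The second bounds sharpness through stability (Wu, Ma, and E 2018; Long and Bartlett 2024). The third studies invariant sharpness measures as objectives (Andriushchenko et al. 2023; Tahmasebi et al. 2024). To our knowledge, two questions remain unanswered:

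- Does the ASAM update minimize adaptive sharpness, or any other regularizer?
- If not, can a different scale-invariant neighborhood give SAM such a guarantee?

We answer both in the negative. The ASAM update ignores the dependence of the neighborhood on the weights. Near a minimum, the ignored term is as large as the intended regularization, and it need not be a gradient.

Our contributions are the following.

- We derive the limiting flow at batch size one for every smooth parameter-dependent norm (Theorem 1). On a three-parameter network, this flow moves *up* to the supremum of adaptive sharpness.
- We give a necessary and sufficient condition for a neighborhood to have an implicit regularizer (Theorem 2). Scale invariance violates it, and the counterexamples apply at every batch size.
- At a fixed learning rate, we prove that ASAM can raise the sharpness of a ReLU network to order $1/\eta$, the order of the stability limit of gradient descent (Theorem 3).
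- We give a corrected update whose limiting flow descends adaptive sharpness (Theorem 4).

## 2 Related Works

### 2.1 Scale invariance and flat minima

Kwon et al. (2021) introduced element-wise and filter-wise ASAM and proved that adaptive sharpness is invariant. Kim et al. (2022) use a data-dependent Fisher ellipsoid instead. Andriushchenko et al. (2023) found that adaptive sharpness need not predict generalization, and Tahmasebi et al. (2024) designed objectives for general sharpness measures. Our subject is the trajectory of the ASAM update itself.

### 2.2 Implicit bias of SAM

The closest work is Wen, Ma, and Li (2023). We adopt their manifold setting and time scale. For the Euclidean ball, Theorem 1 recovers their trace flow from initializations near the manifold.

Damian, Ma, and Lee (2021) observed, and Li, Wang, and Arora (2022) proved, that SGD with specially designed noise can cycle on a manifold of minima. Our cycles need no noise, and we determine exactly which neighborhoods produce them.

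Gradient flow conserves the imbalance between the incoming and outgoing weights of a unit (Du, Hu, and Lee 2018; Kunin et al. 2021). Li, Zhang, and He (2024) showed that SAM reduces imbalance in factorized models. We use the same symmetry identity and find that ASAM can increase imbalance at a constant rate.

## 3 Theoretical Evidence

### 3.1 Background and Preliminaries

**Notation and Setup.** The parameter $\theta$ lies in an open set $U\subseteq\mathbb R^p$. Example $i\in\{1,\dots,n\}$ has prediction $f_i(\theta)$ and residual $r_i=f_i-y_i$. Each step draws an independent, uniformly random set $B$ of $b$ examples, with loss $L_B=\frac1{2b}\sum_{i\in B}r_i^2$. At an interpolating point, the batch Hessian and the full Hessian are

$$H_B=\frac1b\sum_{i\in B}\nabla f_i\nabla f_i^\top,\qquad H=\mathbb E_BH_B .$$

Smooth means $C^\infty$, and the learning rate satisfies $\eta\le1$.

**Adaptive Sharpness-Aware Minimization.** We describe a neighborhood by its dual norm $h(\theta,\cdot)$, which we call a *geometry*. The point of the unit neighborhood that maximizes $\langle\cdot,g\rangle$ is $e(\theta,g)=\nabla_gh(\theta,g)$, and $\langle e(\theta,g),g\rangle=h(\theta,g)$. The update with radius $\rho$ is

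$$\varepsilon=\rho\,e\big(\theta,\nabla L_B(\theta)\big),\qquad \tilde g=\nabla L_B(\theta+\varepsilon),\qquad \theta^+=\theta-\eta\tilde g. \tag{1}$$

If all residuals in $B$ vanish, we define $\varepsilon$ using $\nabla f_i$, for the first $i\in B$, in place of $\nabla L_B$.

SAM has $h=\|g\|$. ASAM has $h=\|T(\theta)g\|$ with $T$ positive and diagonal, so that $e=T^2g/\|Tg\|$. The element-wise form takes $T=\operatorname{diag}|\theta|$. The filter-wise form replaces $|\theta_k|$ by the norm of the filter containing $\theta_k$, if there is one. For both forms, $U$ is an open orthant.

**Assumption 1.** Each $h(\theta,\cdot)$ is a norm, and $h$ is smooth on $U\times(\mathbb R^p\setminus\{0\})$.

**Assumption 2.** All residuals vanish on a smooth embedded submanifold $\Gamma\subset U$, near which the $f_i$ are smooth. At each point of $\Gamma$, the gradients $\nabla f_i$ span the normal space, and any $b$ of them are linearly independent.

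We write $P$ for the orthogonal projector onto the tangent space, $\Phi$ for the nearest-point projection onto $\Gamma$, and $V(\theta)=\|\theta-\Phi(\theta)\|^2$. The adaptive sharpness is

$$S(\theta)=\frac1n\sum_{i=1}^nh\big(\theta,\nabla f_i(\theta)\big)^2 .$$

On $\Gamma$, the worst per-example loss in the $\rho$-neighborhood averages to $\rho^2S/2+O(\rho^3)$. For ASAM, $S=\operatorname{Tr}(THT)$.

**Rescaling.** Consider a fully connected network with scalar output and activation $\sigma(t)=\max(t,\alpha t)$, where $0\le\alpha<1$. For a hidden unit $j$, let $A_j$ be diagonal, with $+1$ on the unit's incoming weights and bias, $-1$ on its outgoing weights, and $0$ elsewhere. A *generator* $A$ is a linear combination of the $A_j$. It satisfies $f_i(e^A\theta)=f_i(\theta)$, and its *imbalance* is $Q(\theta)=\theta^\top A\theta$.

A geometry is *scale-invariant* if $h(e^A\theta,g)=h(\theta,e^Ag)$ for all generators. Element-wise ASAM is scale-invariant at every depth. Filter-wise ASAM is scale-invariant for one hidden layer, whose incoming weight vectors are the filters.

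### 3.2 Implicit bias of ASAM

All proofs are in the supplementary material. The symbol $\nabla_\theta h$ denotes the derivative in the first argument only.

**Lemma 1 (Local dynamics).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal K\subset\Gamma$ be compact. Let $\theta=\phi+z$, with $\phi\in\mathcal K$ and $z$ normal to $\Gamma$ at $\phi$, and let $\nu=\rho+\|z\|$ be sufficiently small. Evaluate $H_B$ at $\phi$. Then there is $v=e(\phi,g')$, with $0\ne g'\in\operatorname{range}H_B$, such that*

$$\varepsilon=\rho v+O(\rho\|z\|),\qquad \tilde g=H_B(z+\rho v)+O(\nu^2), \tag{2}$$

$$\begin{aligned}V(\theta^+)-V(\theta)={}&-2\eta\big[z^\top H_Bz+\rho\,h(\phi,H_Bz)\big]+\eta^2\|H_B(z+\rho v)\|^2\\&+O(\eta\|z\|\nu^2+\eta^2\nu^3).\end{aligned} \tag{3}$$

*The constants depend only on $\mathcal K$, $h$ and the model.*

**Theorem 1 (Limiting flow).** *Suppose Assumptions 1 and 2 hold with $b=1$. On $\Gamma$, put $h_i=h(\theta,\nabla f_i)$, $e_i=e(\theta,\nabla f_i)$ and*

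$$X=-\frac1n\sum_ih_i\,P\nabla^2f_i\,e_i=-\frac12P\nabla S+\frac1n\sum_ih_i\,P\nabla_\theta h(\theta,\nabla f_i). \tag{4}$$

*Let $\Theta:[0,s_0]\to\Gamma$ solve $\Theta'=X(\Theta)$. As $(\eta,\rho,\theta_0)\to(0,0,\Theta(0))$, the iterates of (1) satisfy*

$$\max_{t\le s_0/(\eta\rho^2)}\|\theta_t-\Theta(\eta\rho^2t)\|\to0\quad\text{in probability.}$$

**Remark.** No relation between $\eta$ and $\rho$ is needed. The last term of (4) vanishes for SAM. For ASAM, one might hope that it merely replaces $S$ by another regularizer, so we use a permissive definition.

**Definition 1 (Implicit regularizer).** A geometry *has an implicit regularizer* if, for every model satisfying Assumption 2 with $b=1$, some function $R:\Gamma\to\mathbb R$ strictly decreases along every nonconstant solution of $\Theta'=X(\Theta)$. The function $R$ may depend on the model and the data, and it need not be continuous.

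**Theorem 2 (Characterization).** *Let $U$ be convex, let $p\ge3$, and let $h$ satisfy Assumption 1. Then $h$ has an implicit regularizer if and only if there is a smooth $\chi:U\to(0,\infty)$ such that*

$$\frac{h(\theta,g)}{\chi(\theta)}=\frac{h(\theta',g)}{\chi(\theta')}\qquad\text{whenever }\langle g,\theta-\theta'\rangle=0. \tag{5}$$

*If (5) holds, then $X=-\frac{\chi^2}{2}P\nabla(S/\chi^2)$. Otherwise, there is a model with one example whose flow has an attracting periodic orbit on $\Gamma$.*

**Corollary 1 (Scale invariance excludes a regularizer).** *Suppose some hidden unit has at least two incoming weights, and some parameter is not attached to that unit. Then every scale-invariant geometry satisfying Assumption 1 admits a smooth model with an attracting periodic orbit.*

**Remark.** On $n$ copies of one example, update (1) is the same for every $b$. The cycles therefore occur at every batch size, including full batch.

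Condition (5) allows any fixed norm with a parameter-dependent radius. It also allows some changing shapes, such as $h^2=\|g\|^2+\langle g,\theta\rangle^2$. It fails for the damped choice $T=\operatorname{diag}|\theta|+cI$ used in practice. Indeed, on the positive orthant, moving along $(1,1,0,\dots)$ changes $h(\cdot,(1,-1,0,\dots))$ but not $h(\cdot,(0,0,1,\dots))$.

The cyclic models are specially constructed. We now turn to ordinary networks.

**Lemma 2 (Drift of the imbalance).** *Let $A$ be a generator of a network satisfying Assumption 2, and let $h=\|Tg\|$. Near $\Gamma$ and for small $\rho$, every step satisfies*

$$Q(\theta^+)-Q(\theta)=2\eta\langle A\varepsilon,\tilde g\rangle+\eta^2\tilde g^\top A\tilde g. \tag{6}$$

*Along the flow (4),*

$$\frac{d}{ds}Q(\Theta)=2\tau,\qquad \tau=\operatorname{Tr}(AT^2H). \tag{7}$$

For a scale-invariant geometry, rescaling leaves $\tau$ unchanged. The drift therefore does not weaken as rescaling makes the network more unbalanced. We follow this drift at a fixed learning rate under a local identifiability condition, of the kind studied by Bona-Pellissier, Malgouyres, and Bachoc (2022).

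**Assumption 3.** The network interpolates at a point $\theta^*$ with no zero parameter and no zero hidden preactivation. Assumption 2 holds for the orbit $\Gamma=\{e^A\theta^*:A\text{ a generator}\}$. The geometry is scale-invariant and has the form $h=\|Tg\|$, with $T$ smooth, positive and diagonal.

For a generator with $\|A\|_2\le1$, define at $\theta^*$

$$\tau_B=\min_{0\ne g\in\operatorname{range}H_B}\big\langle Ae(\theta^*,g),H_Be(\theta^*,g)\big\rangle,\qquad S_B=\lambda_{\max}(TH_BT),\qquad \gamma=\frac{\mathbb E\tau_B}{\mathbb ES_B}.$$

Let $\Lambda(\phi)=\max_B\lambda_{\max}(H_B(\phi))$.

**Theorem 3 (Sharpening to order $1/\eta$).** *Suppose Assumption 3 holds and $\gamma>0$ for some generator with $\|A\|_2\le 1$. Fix $q$ and $\eta$ with*

$$\eta\Lambda(\theta^*)<q<\frac{\gamma}{1+\gamma}.$$

*There are $C,\delta_0>0$ with the following property. Let $\rho,\delta\in(0,\delta_0]$ and $d_0=\|\theta_0-\theta^*\|\le\delta$. Then there is a stopping time $\bar t$, with $\mathbb E\bar t\le C/\rho^2$, such that with probability at least $1-C(\rho^2+d_0^4)/\delta^4$:*

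1. *all iterates up to time $\bar t$ lie within distance $\delta$ of $\Gamma$;*
2. *the minimum $\phi=\Phi(\theta_{\bar t})$ satisfies*

$$\Lambda(\phi)>\frac q\eta,\qquad \lambda_{\max}(H(\phi))>\frac{bq}{n\eta}.$$

**Remark.** For $b=1$ we have $\gamma=\tau/S$. Since $A$ may be replaced by $-A$, the hypothesis then only asks that $\tau\ne0$ for one hidden unit.

The level reached does not depend on $\rho$, and the starting point may be the flattest minimum of the orbit. Gradient descent is linearly unstable when $\lambda_{\max}>2/\eta$. ASAM thus comes within a factor of that limit which is independent of both $\eta$ and $\rho$. By contrast, the flow of plain SAM never increases $\operatorname{Tr}H$.

### 3.3 Examples of Applying the Theory to ASAM Variants

**ASAM can maximize adaptive sharpness.** Take one ReLU unit with input $(1,1)$ and label $1$. On the positive orthant, $f=a(w_1+w_2)$. Update (1) preserves $\Delta=w_1-w_2$, and hence so does the limiting flow. For element-wise ASAM and $u=a^2$, points of $\Gamma$ satisfy $u\Delta^2<1$ and

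$$S=\frac{3+u\Delta^2}{2},\qquad \tau=\frac{u\Delta^2-1}{2},\qquad Q=\frac{u^{-1}+\Delta^2}{2}-u .$$

Equation (7) gives

$$u'=\frac{1-u\Delta^2}{1+u^{-2}/2}.$$

Whenever $\Delta\ne0$, $u$ increases to $\Delta^{-2}$. Thus $S$ strictly increases to $2$, its supremum on $\Gamma$, however close it starts to its minimum $3/2$.

**Element-wise ASAM.** Let $f(x)=\sum_{j=1}^ma_j\sigma(\langle w_j,x\rangle)$ on $\mathbb R^d$, with $d\ge2$ and $0<\alpha<1$. Let the labels come from a fixed $\theta^*$ with nonzero entries and pairwise nonparallel $w_j$. Put $D_{ij}=\sigma'(\langle w_j,x_i\rangle)$.

Suppose that each open cell cut out by the hyperplanes $w_j^\perp$ contains $d$ linearly independent inputs. Then the gradients span the normal space of the orbit. To see this, let $(\dot w,\dot a)$ be orthogonal to all gradients, and set $u_j=a_j\dot w_j+\dot a_jw_j$. In each cell, $\sum_jD_{ij}u_j=0$. Comparing two cells adjacent across $w_j^\perp$ gives $u_j=0$, so $(\dot w,\dot a)$ is tangent to the orbit.

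For $A=A_j$,

$$\tau=-\frac{a_j^2}{n}\sum_iD_{ij}^2\sum_{k\ne l}w_{jk}w_{jl}\,x_{ik}x_{il}.$$

For each activation pattern, this is a nonzero polynomial in the inputs. Hence, for i.i.d. inputs with a positive density, Theorem 3 applies with $b=1$ almost surely for all large $n$.

**Filter-wise ASAM.** For the same network and $A=A_j$,

$$\tau=\frac{a_j^2}{n}\sum_iD_{ij}^2\big(\|w_j\|^2\|x_i\|^2-\langle w_j,x_i\rangle^2\big).$$

This is positive as soon as two inputs are nonparallel. By (7), the flow then has no rest point and cannot remain in a compact subset of $\Gamma$. This conclusion needs no identifiability, so it also covers overparameterized networks.

For larger batches, take $A=\sum_jA_j$. Let $J$ have rows $\nabla f_i^\top$ for $i\in B$. Split $JT^2J^\top=K_++K_-$ into the contributions of the incoming and outgoing weights. For $g=J^\top u$,

$$\langle Ae,H_Be\rangle=\frac{\|K_+u\|^2-\|K_-u\|^2}{b\,u^\top(K_++K_-)u}.$$

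Suppose the inputs have unit norm, $|\langle x_i,x_l\rangle|\le\mu$ for $i\ne l$, and $|\langle w_j,x_i\rangle|\le\mu\|w_j\|$. Put $c=\sum_ja_j^2\|w_j\|^2$. Gershgorin's theorem gives $K_+\succeq c\alpha^2(1-b\mu)I$, while $\operatorname{Tr}K_-\le cb\mu^2$. If $\mu<\alpha^2$ and $b\le1/(2\mu)$, the gradients in each batch are therefore independent and $\gamma>0$.

For example, fix $m$, take orthogonal $w_j$, and draw $n=2^{m+1}d$ inputs uniformly from the sphere. With probability tending to one as $d\to\infty$, the cell condition holds and $\mu=O(\sqrt{\log d/d})$. Theorem 3 then applies to all batch sizes up to a constant multiple of $\sqrt{d/\log d}$.

## 4 A Method Derived from the Theory: Corrected ASAM

Corollary 1 shows that changing the neighborhood is not enough, so we change the descent step. Equation (4) identifies the missing term. Keep $\varepsilon$ and $\tilde g$ from (1), and set

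$$\theta^+=\theta-\eta\big[\tilde g+\rho\,\nabla_\theta h(\theta,\tilde g)\big], \tag{8}$$

where $\nabla_\theta h(\theta,0)=0$. For element-wise ASAM, the added vector is $\rho\,\theta\odot\tilde g\odot\tilde g/\|\theta\odot\tilde g\|$. It costs $O(p)$ operations and no additional gradient.

The device is the usual envelope rule for differentiating a maximum. It also agrees with the view of ASAM as a multiplicative perturbation (Trinh et al. 2024). What we add is the following guarantee.

**Theorem 4 (Descent of adaptive sharpness).** *Under Assumptions 1 and 2 with $b=1$, the conclusion of Theorem 1 holds for update (8) with $X=-\frac12P\nabla S$.*

For a scale-invariant geometry, $S$ is constant on each rescaling orbit. The corrected flow therefore conserves every imbalance $Q$.

## 5 Conclusions

Scale invariance and an implicit regularizer are incompatible within the SAM update. On general models, every smooth scale-invariant geometry can cycle. On networks, ASAM can increase its own sharpness measure and can raise the top Hessian eigenvalue to order $1/\eta$. Differentiating through the geometry restores the intended flow.

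The analysis is local and uses the squared loss, without momentum or weight decay. We identify the limiting flow at batch size one. Larger batches are covered by the cyclic counterexamples and, when $\gamma>0$, by Theorem 3. That theorem needs exact scale invariance, so it does not cover a damped $T$. Geometries that depend on the data, such as Fisher SAM, fall outside Theorem 2.

## Supplementary Material

For compact $\mathcal K\subset\Gamma$, the *tube* of radius $\delta$ consists of the points $\phi+z$ with $\phi\in\mathcal K$, $z$ normal at $\phi$, and $\|z\|\le\delta$. For small $\delta$ and $\rho$, the map $\Phi$ is smooth on a neighborhood of $\mathcal K$ that contains the tube and every step taken from it. There $\nabla V=2(\theta-\Phi(\theta))$, and $\partial\Phi=P$ on $\Gamma$. Positive constants $c$ and $C$ may change from line to line.

### A Proof of Lemma 1

Put $g_0=\frac1b\sum_{i\in B}r_i(\theta)\nabla f_i(\phi)$. Then $g_0=H_Bz+O(\|z\|^2)$. Linear independence gives $\max_{i\in B}|r_i|\le C\|g_0\|$, so

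$$\nabla L_B(\theta)=g_0+O(\|z\|\,\|g_0\|).$$

If $g_0\ne0$, take $g'=g_0$. Otherwise all residuals in $B$ vanish, and we take $g'=\nabla f_i(\phi)$ for the first $i\in B$. The map $e$ is smooth and unchanged by positive scaling of $g$, so $\varepsilon=\rho v+O(\rho\|z\|)$. Expanding $\nabla L_B$ at $\phi$ completes (2).

In both cases $\langle v,g_0\rangle=h(\phi,g_0)$. Since norms are Lipschitz,

$$\langle z,\tilde g\rangle=z^\top H_Bz+\rho\,h(\phi,H_Bz)+O(\|z\|\nu^2).$$

Along the step, $\nabla^2V=2(I-P)+O(\nu)$. Hence

$$V(\theta^+)-V(\theta)=-2\eta\langle z,\tilde g\rangle+\eta^2\|(I-P)\tilde g\|^2+O(\eta^2\nu^3).$$

The range of $H_B$ lies in the normal space, and (3) follows. ∎

The extra term in (8) is $O(\rho\nu)$, so it fits into the remainder for $\tilde g$ in (2). Thus (3) also holds for update (8).

### B Proofs of Theorems 1 and 4

The two expressions in (4) agree by the chain rule.

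**Normal motion.** For normal $z$, Assumption 2 gives $z^\top Hz\ge c\|z\|^2$. Convexity gives $\mathbb E_Bh(\phi,H_Bz)\ge h(\phi,Hz)\ge c\|z\|$. Also $\nu^2\le\rho^2+2\|z\|\nu$. For small $\eta$ and $\nu$, equation (3) therefore yields

$$\mathbb E_BV(\theta^+)\le V(\theta)-c\eta\|z\|\nu+C\eta^2\rho^2. \tag{9}$$

**Tangential motion.** For $B=\{i\}$ we have $v=\pm e_i$. With the same sign in both formulas,

$$r_i(\theta+\varepsilon)=\pm\rho h_i+O(\|z\|+\rho^2),\qquad P\nabla f_i(\theta+\varepsilon)=\pm\rho P\nabla^2f_i\,e_i+O(\|z\|+\rho^2).$$

Here $P$ and the leading terms are evaluated at $\phi$. Multiplying,

$$P\tilde g=\rho^2h_iP\nabla^2f_i\,e_i+O(\|z\|\nu+\rho^3).$$

For update (8), note that $\tilde g=\pm\rho h_i\nabla f_i+O(\|z\|+\rho^2)$. The map $\nabla_\theta h(\theta,\cdot)$ is even, positively homogeneous of degree one, and Lipschitz. Hence

$$\rho\nabla_\theta h(\theta,\tilde g)=\rho^2h_i\nabla_\theta h(\phi,\nabla f_i)+O(\rho\|z\|+\rho^3).$$

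Since $\partial\Phi(\theta)=P+O(\|z\|)$, either update satisfies

$$\Phi(\theta^+)-\phi=\eta\rho^2X_i(\phi)+O(\eta\|z\|\nu+\eta\rho^3+\eta^2\rho^2). \tag{10}$$

The $X_i$ are smooth fields whose average is the field $X$ of the corresponding theorem.

**Summation.** Let $\mathcal K$ be a compact neighborhood in $\Gamma$ of the image of $\Theta$, and fix a thin tube over it. Put $N=\lfloor s_0/(\eta\rho^2)\rfloor$ and $d_0=\|\theta_0-\Theta(0)\|$. Let $\bar t$ be the minimum of $N$ and the exit time from the tube.

Summing (9) gives

$$\mathbb E\sum_{t<\bar t}\eta\|z_t\|\nu_t\le C(d_0^2+\eta).$$

The norms of the remainders in (10) thus have expected sum $O(d_0^2+\eta+\rho)$. The terms $\eta\rho^2(X_i-X)$ are martingale differences. By Doob's inequality, their largest partial sum has expected norm $O(\rho\sqrt\eta)$.

The sequence $\Theta(\eta\rho^2t)$ satisfies the Euler recursion for $X$ with total error $O(\eta\rho^2)$. Since $X$ is Lipschitz on $\mathcal K$, the discrete Grönwall inequality gives

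$$\mathbb E\max_{t\le\bar t}\|\Phi(\theta_t)-\Theta(\eta\rho^2t)\|\le C(d_0+\eta+\rho).$$

By (9), the process $V(\theta_t)+C\eta^2\rho^2(N-t)$, stopped at $\bar t$, is a nonnegative supermartingale. So for every $u>0$,

$$\Pr\Big[\max_{t\le\bar t}\|z_t\|>u\Big]\le\frac{d_0^2+C\eta}{u^2}.$$

Both deviations tend to zero in probability. When both are small, $\theta_{\bar t}$ is still in the tube, so $\bar t=N$. ∎

### C Proofs of Theorem 2 and Corollary 1

**Sufficiency.** Assume (5) and put $\bar h=h/\chi$. Then $\nabla_\theta\bar h(\theta,g)$ is parallel to $g$, so $P\nabla_\theta\bar h(\theta,\nabla f_i)=0$. By the second expression in (4), the field of $\bar h$ is $-\frac12P\nabla(S/\chi^2)$. By the first expression, the field of $h$ is $\chi^2$ times that of $\bar h$. Thus $S/\chi^2$ has derivative $-2\|X\|^2/\chi^2$ along the flow, which is negative on nonconstant solutions.

**Nonzero circulation produces a cycle.** Let $\xi$ be a smooth embedded closed curve in $U$, of length $\ell$ and parametrized by arc length. Let $N(t)\perp\xi'(t)$ be a smooth periodic unit vector field. Define

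$$\mathcal I(\xi,N)=\int_0^\ell\big\langle\nabla_\theta\log h(\xi(t),N(t)),\xi'(t)\big\rangle\,dt,$$

and suppose $\mathcal I\ne0$.

On a thin tubular neighborhood of the curve, let $\pi(\theta)$ be the parameter of the nearest point, and put $\zeta=\theta-\xi(\pi)$. Define $f_0=\langle N(\pi),\zeta\rangle$. On the curve,

$$\nabla\pi=\xi',\qquad \partial\zeta=I-\xi'\xi'^\top,\qquad \nabla f_0=N.$$

Hence $\Gamma=\{f_0=0\}$ is a hypersurface containing the curve. Set

$$\omega(\theta)=(\nabla_\theta\log h)(\theta,\nabla f_0(\theta)),$$

$$\psi(\theta)=\int_0^{\pi(\theta)}\Big(\langle\omega(\xi),\xi'\rangle-\frac{\mathcal I}{\ell}\Big)dt+\langle\omega(\xi(\pi)),\zeta\rangle+M\|\zeta\|^2,$$

where $M$ is a large constant. The integrand has mean zero, so $\psi$ is well defined and smooth.

Take the model $f=e^\psi f_0/h(\theta,\nabla f_0)$ with label $0$. On $\Gamma$, the gradient $\nabla f$ is a positive multiple of $\nabla f_0$, and $S=e^{2\psi}$. Equation (4) becomes

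$$X=-S\,P(\nabla\psi-\omega).$$

On the curve, $\nabla\psi-\omega=-(\mathcal I/\ell)\xi'$. Thus $X=S(\mathcal I/\ell)\xi'$ is tangent to the curve and nonzero, and the curve is a periodic orbit.

To see that it attracts, note that $f_0$ is linear on each normal disk. So $\zeta$ is tangent to $\Gamma$ at points of $\Gamma$. Also $\nabla\|\zeta\|^2=2\zeta$ and $\zeta\perp\xi'(\pi)$. Therefore

$$\frac d{ds}\|\zeta\|^2=-2S\langle\zeta,\nabla\psi-\omega\rangle\le-2S(2M-C)\|\zeta\|^2,$$

with $C$ independent of $M$. Choose $M>C$.

**Zero circulation implies (5).** Suppose $\mathcal I(\xi,N)=0$ for all such pairs. Take a nondegenerate triangle in $U$ with vertices $\theta_0,\theta_1,\theta_2$, put $\theta_3=\theta_0$, and choose unit vectors $N_j\perp\theta_{j+1}-\theta_j$.

Round the corners by arcs of length $O(\epsilon)$, and use $N_j$ on side $j$. The normal field extends smoothly over the arcs, because the unit sphere of each normal space is connected when $p\ge3$. The integrand of $\mathcal I$ contains no derivative of $N$ and is uniformly bounded. Letting $\epsilon\to0$ gives

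$$\sum_{j=0}^2\log\frac{h(\theta_{j+1},N_j)}{h(\theta_j,N_j)}=0 .$$

Now vary $N_0$ alone. Since every segment in $U$ is a side of such a triangle, the quantity

$$D(\theta,\theta')=\log\frac{h(\theta',g)}{h(\theta,g)}$$

is the same for all nonzero $g\perp\theta'-\theta$.

Any three points have a common normal, because $p\ge3$. Hence $D(\theta,\theta'')=D(\theta,\theta')+D(\theta',\theta'')$. Fix $\theta^\circ\in U$ and put $\chi=\exp D(\theta^\circ,\cdot)$. Then (5) holds. Away from $\theta^\circ$, the normal $g$ can locally be chosen smoothly, so $\chi$ is smooth there. Changing $\theta^\circ$ only multiplies $\chi$ by a constant, so $\chi$ is smooth everywhere.

If (5) fails, some circulation is therefore nonzero, and we obtain a periodic orbit. No function strictly decreases along a periodic orbit. This proves Theorem 2. ∎

**Proof of Corollary 1.** Restrict $h$ to a ball around some $\theta\in U$, and suppose (5) holds there. Let $A=A_j$ for the given unit. For every nonzero $g\perp A\theta$, condition (5) and scale invariance give

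$$\langle\nabla\log\chi,A\theta\rangle=\langle\nabla_\theta\log h(\theta,g),A\theta\rangle=\frac d{ds}\Big|_{s=0}\log h(\theta,e^{sA}g).$$

First take $g$ supported on the incoming weights and orthogonal to $A\theta$. Such a $g$ exists because there are at least two incoming weights. Then $Ag=g$, and the right side equals $1$. Next take $g$ supported on a parameter not attached to the unit. Then $Ag=0$, and the right side equals $0$. This is a contradiction, so Theorem 2 supplies the cycle. ∎

### D Proof of Lemma 2

Invariance gives $\langle A\theta,\nabla f_i(\theta)\rangle=0$ wherever $f_i$ is smooth. At the perturbed point, this yields $\langle A\theta,\tilde g\rangle=-\langle A\varepsilon,\tilde g\rangle$. Expanding $Q(\theta-\eta\tilde g)$ gives (6).

The same identity shows that $A\theta$ is tangent to $\Gamma$. Differentiating it gives $\nabla^2f_i\,A\theta=-A\nabla f_i$. Since $h_ie_i=T^2\nabla f_i$,

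$$\langle A\theta,X\rangle=\frac1n\sum_i\nabla f_i^\top AT^2\nabla f_i=\operatorname{Tr}(AT^2H).\qquad∎$$

### E Proof of Theorem 3

Here $\eta$ and $q$ are fixed, and constants may depend on them.

**Invariants.** A rescaling $D=e^{A'}$ maps $T$ to $DT$ and $H_B$ to $D^{-1}H_BD^{-1}$. Also $e(D\theta,D^{-1}g)=De(\theta,g)$. Diagonal matrices commute, so $\tau_B$, $S_B$ and each $\theta_k^2H_{kk}$ are constant on $\Gamma$.

**Compactness.** We claim that $\mathcal K=\{\phi\in\Gamma:\eta\Lambda(\phi)\le q\}$ is compact. Every parameter $\theta_k$ lies on a path from an input or a bias to the output. The product of the parameters on that path is a nonzero constant on $\Gamma$.

This product has a nonzero derivative in $\theta_k$, so the $k$th coordinate vector is not tangent to $\Gamma$. Assumption 2 then gives $H_{kk}>0$. On $\mathcal K$ we have $H_{kk}\le q/\eta$, so the invariance of $\theta_k^2H_{kk}$ bounds every $|\theta_k|$ away from zero. The path products then bound every $|\theta_k|$ from above. In the coordinates $\log|\theta_k|$, the orbit is an affine subspace, and $\mathcal K$ is a closed bounded subset of it.

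Let $\bar t$ be the exit time from the tube of radius $\delta$ over $\mathcal K$. For small $\delta_0$, the point $\theta_0$ lies in this tube.

**The exit time is finite.** Put $M=1+2\gamma$ and $W=Q-MV$. Define $\kappa=2\gamma-(1+M)q$, which is positive by the choice of $q$.

Inside the tube, write $x=z^\top H_Bz$ and $k=\|TH_Bz\|$. Since $\|T^{-1}v\|=1$ and $\|A\|_2\le1$,

$$|\langle v,H_Bz\rangle|\le k,\qquad|\langle Av,H_Bz\rangle|\le k,\qquad v^\top H_Bv\le S_B,\qquad\langle Av,H_Bv\rangle\ge\tau_B .$$

On $\mathcal K$ we have $\eta H_B^2\preceq qH_B$, and hence

$$\eta\|H_B(z+\rho v)\|^2\le q\,(x+2\rho k+\rho^2S_B).$$

Combining these bounds with (2), (3) and (6),

$$\begin{aligned}\frac{W(\theta^+)-W(\theta)}\eta&\ge-2\rho k+2\rho^2\tau_B+2M(x+\rho k)-(2\gamma-\kappa)(x+2\rho k+\rho^2S_B)-C\nu^3\\&=(2+2\gamma+\kappa)x+2\kappa\rho k+\kappa\rho^2S_B+2\rho^2(\tau_B-\gamma S_B)-C\nu^3.\end{aligned}$$

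The term $\tau_B-\gamma S_B$ has mean zero, and $\mathbb E_Bx\ge c\|z\|^2$. For small $\delta_0$, it follows that

$$\mathbb E_BW(\theta^+)-W(\theta)\ge c\nu^2-C\nu^3\ge\tfrac c2\rho^2 .$$

The function $W$ is bounded on the tube and one step beyond it. Stopping at $\min(\bar t,t)$ and letting $t\to\infty$ gives $\mathbb E\bar t\le C/\rho^2$.

**The exit is along the manifold.** Equation (3) gives

$$V(\theta^+)=u_B+O(\rho\nu+\nu^3),\qquad u_B=\|(I-\eta H_B)z\|^2.$$

Since $\eta\|H_B\|_2\le q<1$, we have $0\le u_B\le\|z\|^2-\eta x$. Thus $\mathbb E_Bu_B^2\le(1-c)\|z\|^4$. By Young's inequality, for small $\delta_0$,

$$\mathbb E_BV(\theta^+)^2\le(1-c)\|z\|^4+C(\rho\nu^3+\nu^5)\le V(\theta)^2+C\rho^4 .$$

Optional stopping and Fatou's lemma give

$$\mathbb EV(\theta_{\bar t})^2\le d_0^4+C\rho^4\,\mathbb E\bar t\le d_0^4+C\rho^2 .$$

By Markov's inequality, $\|z_{\bar t}\|\le\delta$ except with probability $C(d_0^4+\rho^2)/\delta^4$. On this event, the iterate can have left the tube only because $\phi=\Phi(\theta_{\bar t})\notin\mathcal K$. That is, $\Lambda(\phi)>q/\eta$. The bound on $\lambda_{\max}(H)$ follows from $H\succeq\frac bnH_B$. ∎
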